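# The Sample Cost of Turning a Sparse Two-Sample Test into a Variable Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

How much more data does it take to name a variable responsible for a difference than to detect the difference? We suppose that at most $s=p^{1-\beta}$ of $p$ variables are important, where $1/2<\beta<1$. They may interact arbitrarily, while the other variables are independent noise with a known common law. We convert any test that treats the variables symmetrically into a selector. The selector has vanishing familywise error, and it names at least one important variable with probability at least the test's power minus its size, up to $o(1)$. In the Gaussian limit of the two-sample problem, the sharp worst-case sample-size factor is

$$C^*(\beta)=\begin{cases}(1-\sqrt{1-\beta})^2/(\beta-\tfrac12),&1/2<\beta<3/4,\\ 1,&3/4\le\beta<1.\end{cases}$$

Thus no interaction structure has a wider gap than the normal means model, and there is no first-order gap when $s\le p^{1/4}$. In the same limit, selecting variables and then testing only those variables on held-out data matches any symmetric test at a constant factor. In finite samples, a constant factor suffices for variables on a fixed finite alphabet. For unrestricted variables the worst-case factor is $s^{1/2+o(1)}$.

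## 1 Introduction

A two-sample test, such as the maximum mean discrepancy (MMD) test of Gretton et al. (2012), reports whether two populations differ. With many variables, one also wants to know which of them differ. Several methods address this by learning variable weights inside the MMD (Wang et al., 2023; Mitsuzawa et al., 2023). Our starting point is the regularized MMD method of Anonymous (n.d.). It learns ridge-penalized weights on one part of the data, keeps the heavily weighted variables, and tests them on the other part. It is designed to find variables that act jointly and escape marginal screening.

**Motivation.** The statistical guarantee for that method is that the weights of a linearized objective converge to their population values. This leaves open whether the goal is attainable. A test can pool faint evidence over many variables and interactions without any single variable standing out. If selection needs far more data than detection, then requiring a trustworthy selection wastes power, however the weights are computed.

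**Our approach.** We extract the weights from the test itself. We smooth the test using the additional data, reveal the variables in random order, and record how much each one moves the conditional rejection probability. Symmetry forces the moves of noise variables to be small, and smoothing makes large moves very rare. The moves of the important variables must nevertheless add up, in expectation, to the test's power minus its size.

**Related work.** For independent normal means of equal size, Ingster (1997) and Donoho & Jin (2004) found the detection boundary. Donoho & Jin also found the boundary of the maximum test. Our $C^*(\beta)$ is the ratio of these two curves, so its necessity is essentially their result. What is new is its sufficiency for every signal structure.

The closest upper bound is due to Li & Fithian (2020), building on Cai & Wu (2014). They treat independent scalar means drawn from a general law. Under a regularity condition, they show that the maximum test is optimal when the critical sparsity exponent exceeds $3/4$, and also for scale families with Gaussian or heavier tails. Arias-Castro et al. (2011) treat regression designs with weak correlation. These results concern main effects.

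Particular interaction models have their own detection or selection theory (Butucea & Ingster, 2013; Comminges & Dalalyan, 2012). Particular planted problems have search-to-decision reductions (Hirahara & Shimizu, 2024; Kühnemann et al., 2025). Our results cover all sparse interaction structures at once, and they do not require knowing a detection boundary.

Several ingredients are borrowed. The exposure martingale follows Shamir & Spencer (1987), and its increments are marginal contributions in the sense of Shapley (1953). The variance bound for symmetric statistics goes back to Hoeffding (1948). Using hypercontractivity to find influential coordinates follows Kahn et al. (1988). The conditional calibration resembles that of Candès et al. (2018). We apply Ehrhard's inequality to a convex function in the standard way, as in Paouris & Valettas (2018).

**Contributions.** All results assume $1/2<\beta<1$, a symmetric test, and independent noise variables with a known common law.

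**(a)** In the Gaussian limit, the sharp worst-case cost of naming an important variable is $C^*(\beta)$ (Theorem 1).

**(b)** In the same limit, any factor above $1/(2\beta-1)$ yields a set of important variables that carries a strong difference by itself. A held-out test on that set recovers the original power minus size (Theorem 2).

**(c)** In finite samples, a polynomial-time conversion has constant cost on a fixed finite alphabet (Theorem 3). For unrestricted variables the worst-case cost is $s^{1/2+o(1)}$ (Theorem 4).

## 2 Methodology

### 2.1 Preliminary on sparse two-sample models

Fix $\beta\in(1/2,1)$, and write $s=\lfloor p^{1-\beta}\rfloor$ and $\zeta=\beta-1/2$. Let $Q_0$ be the known law of a noise variable, and put $Q=Q_0^{\otimes p}$.

**Sample model.** We observe $n$ independent rows from $F$ and $m$ from $G$, where

$$F=F_S\otimes Q_0^{\otimes S^c},\qquad G=G_S\otimes Q_0^{\otimes S^c},\qquad |S|\le s .$$

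The laws $F_S$ and $G_S$ are arbitrary. The smallest such $S$ is the set of *important* variables. When $G=Q$, it is the discriminating set of Mitsuzawa et al. (2023). Having $C$ times the data means having $\lceil Cn\rceil$ and $\lceil Cm\rceil$ rows. The case $m=0$ is allowed.

**Gaussian model.** For any $d\ge1$, index the coordinates by $j\in\{0,\dots,d\}^p\setminus\{0\}$, with $\operatorname{supp}(j)=\{r:j_r\ne0\}$. We observe

$$Z\sim N(\sqrt t\,\theta,I),\qquad S=\bigcup_{j:\theta_j\ne0}\operatorname{supp}(j),\qquad |S|\le s .$$

The test has $t=1$, and having $C$ times the data means $t=C$. We write $Z_B$ and $\theta_B$ for the coordinates supported within $B\subseteq[p]$.

This is the local limit of the sample model (van der Vaart, 1998, Chapters 7 and 9). Take bounded orthonormal functions $1=\psi_0,\dots,\psi_d$ in $L^2(Q_0)$ and put $\psi_j(x)=\prod_r\psi_{j_r}(x_r)$. Give $F$ and $G$ the $Q$-densities $1\pm(2n)^{-1/2}\sum_j\theta_j\psi_j$. With $tn$ rows per group, the standardized differences between the sample means of the $\psi_j$ converge to $Z$ as $n\to\infty$. Main effects, dependence changes and interactions of every order are included.

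In both models, $\mathbb E_0$ and $\mathbb P_0$ refer to pure noise, meaning $F=G=Q$ or $\theta=0$. Norms of functions are taken under $\mathbb P_0$.

### 2.2 Tests and selectors

A test $\phi$ is a $[0,1]$-valued function of the data. It is *symmetric* if relabeling the variables leaves it unchanged. MMD tests with isotropic kernels are symmetric. Any test can be symmetrized without changing $\mathbb E_0\phi$ or lowering its worst-case power over a class closed under relabeling. Its advantage at an alternative is

$$\mathrm{Adv}(\phi)=\mathbb E\phi-\mathbb E_0\phi .$$

A selector is a possibly randomized rule returning $\hat S\subseteq[p]$. It *matches* $\phi$ up to $\varepsilon$ if, for every alternative with $|S|\le s$,

$$\mathbb P(\hat S\not\subseteq S)\le\varepsilon
\qquad\text{and}\qquad
\mathbb P(\hat S\ne\emptyset)\ge\mathrm{Adv}(\phi)-\varepsilon . \tag{1}$$

One cannot ask for $\hat S=S$, because a detectable alternative may contain arbitrarily weak variables.

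A factor $C$ *suffices* if there are $c>0$ and $p_0$ such that, for $p\ge p_0$, every symmetric test is matched up to $p^{-c}$ by a selector with $C$ times the data. These constants may not depend on $d,n,m$ or $\phi$.

A factor $C$ *fails* if there are symmetric tests and alternatives, with $S$ placed uniformly at random, such that $\mathrm{Adv}(\phi)\to1$ but every selector with $C$ times the data has $\mathbb P(\emptyset\ne\hat S\subseteq S)\to0$.

### 2.3 Variable weights from a test

We first smooth the test. In the sample model, $\tilde\phi$ is the average of $\phi$ over all subsamples of sizes $n$ and $m$. In the Gaussian model, $\tilde\phi=T_{1/\sqrt C}\,\phi$, where

$$T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,\xi),\qquad \xi\sim N(0,I).$$

In both cases $\tilde\phi$ has the same size and power on the enlarged data as $\phi$ has on the original data.

Next we divide the data into blocks $D_1,\dots,D_p$. In the sample model, $D_r$ is column $r$. In the Gaussian model, it consists of the $Z_j$ with $\max\operatorname{supp}(j)=r$. If $r\notin S$, then $D_r$ is pure noise and is independent of $D_{<r}$. Define

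$$\Delta_rf=\mathbb E_0[f\mid D_{\le r}]-\mathbb E_0[f\mid D_{<r}],\qquad k_r=p-r+1 .$$

Conditional expectations under $\mathbb P_0$ are defined everywhere, by integrating out the other blocks.

---

**Algorithm 1** Selection from a test

**Require:** a symmetric test $\phi$, the enlarged data, and parameters $q>2$, $\delta>0$.

1. Relabel the variables uniformly at random.
2. For each $r$ with $k_r\ge\sqrt p$, compute
$$\chi_r=\min\{1,\ k_r^{q/2-1-\delta}(\Delta_r\tilde\phi)_+^q\}.$$
Set the remaining $\chi_r$ to zero.
3. Include each $r$ in $\hat S$ independently with probability $\chi_r$.

**Ensure:** $\hat S$, in the original labels.

---

The sharp Gaussian result uses the same scheme with a different choice of $\chi_r$, given in Lemma 4.

### 2.4 Weights on subsets

A variable that acts only through interactions is useless to a later test unless its partners are also selected. In the Gaussian model we therefore also put weights on subsets. Let $E_B=\mathbb E_0[\,\cdot\mid Z_B]$ and $f_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}E_Bf$. With $q=1+C$ and $\eta=p^{-\delta}$, define

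$$e_A=\binom{s}{|A|}^{q-1}\eta^{-q|A|}\,|\tilde\phi_A|^q,\qquad
W_B=\sum_{A\supseteq B}\Big(\frac{|A|}{\eta}\Big)^{|A\setminus B|}E_Be_A . \tag{2}$$

Here $A$ ranges over sets with $1\le|A|\le s$, and $B$ may be empty. The *subset selector* returns each nonempty $B$ with probability $W_B/\max\{1,\sum_{B'}W_{B'}\}$, and otherwise returns $\emptyset$.

## 3 Theoretical Properties

The results concern three settings.

**Assumption 1.** *The data follow the Gaussian model.*

**Assumption 2.** *The data follow the sample model, and $Q_0$ has finite support with smallest atom $\lambda\in(0,1/2]$, which does not depend on $p$.*

**Assumption 3.** *The data follow the sample model, with arbitrary $Q_0$.*

**Theorem 1.** *Under Assumption 1, every factor $C>C^*(\beta)$ suffices, and every factor $C<C^*(\beta)$ fails.*

A selector also gives a test, which rejects when $\hat S\ne\emptyset$. So consider any sequence of signal classes closed under relabeling, with at most $p^{1/4}$ important variables. Consistent detection and consistent discovery of an important variable then need the same sample size, up to a factor $1+o(1)$. With $p^{1/3}$ important variables, 8% more data is enough for large $p$. The selector of Theorem 1 comes from a minimax argument and is not explicit.

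**Theorem 2.** *Under Assumption 1, let $C>1/(2\beta-1)$. There are $\delta,c>0$ and $p_0$, depending only on $\beta$ and $C$, such that the following holds for $p\ge p_0$ and every symmetric test $\phi$.*

*(i) The subset selector with $C$ times the data matches $\phi$ up to $p^{-c}$.*

*(ii) For every alternative, with probability at least $1-p^{-c}$,*
$$\|\theta_{\hat S}\|_2^2\ge\frac{3\zeta}{4C}\,|\hat S|\log p .$$

*(iii) Let $Z'\sim N(\sqrt{2C}\,\theta,I)$ be independent held-out data. There is a test using only $\hat S$ and $Z'_{\hat S}$ that rejects with probability at least $\mathrm{Adv}(\phi)-p^{-c}$ at every alternative. Given $\hat S$, it has level $p^{-c}$ for the hypothesis $\theta_{\hat S}=0$.*

Selecting first and testing afterwards thus costs a total factor of $3C$. By Theorem 1, the selection threshold $1/(2\beta-1)$ is less than six times the best possible. It tends to $1$ as $\beta\to1$.

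**Theorem 3.** *Under Assumption 2, put $\omega=\log\{(1-\lambda)/\lambda\}$ and*

$$C_\lambda(\beta)=\frac{\sinh\{\omega/(2\beta)\}}{\sinh\{\omega-\omega/(2\beta)\}},\qquad C_{1/2}(\beta)=\frac1{2\beta-1}.$$

*Every factor $C>C_\lambda(\beta)$ suffices. The selector is Algorithm 1 with suitable $q$ and $\delta$, and it can be implemented with $O(p^8)$ evaluations of $\phi$. For $\lambda=1/2$, every factor $C<\beta/(2\beta-1)$ fails.*

Theorem 3 also covers some problems with unknown marginals. Pair the rows $X_i\sim F$ and $Y_i\sim G$, and record the signs of $X_{ir}-Y_{ir}$, breaking ties at random. A variable that is independent of the others and has the same law in both groups produces fair coins. Hence any symmetric test based on these signs can be converted at any factor above $1/(2\beta-1)$.

**Theorem 4.** *Under Assumption 3, the factor $\lceil p^{(1-\beta)/2+\epsilon}\rceil$ suffices for every $\epsilon>0$. If $Q_0$ is uniform on $[0,1]$, the factor $p^{(1-\beta)/2-\epsilon}$ fails.*

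## 4 Extremal Examples

This section proves the failure statements. In each example $S$ is uniform among the sets of size $s$. The data attached to different variables are independent, with law $P_1$ on $S$ and $P_0$ elsewhere. Let $\ell=dP_1/dP_0$. For every selector and every $t>0$,

$$\mathbb P(\emptyset\ne\hat S\subseteq S)\le sP_1(\ell>t)+\frac{ts}{p-s+1}. \tag{3}$$

To see this, put $\hat r=\min\hat S$. The first term bounds the chance that some important variable has $\ell>t$. For $r\in S$, a change of measure gives $\mathbb P_S(\hat r=r,\ \ell_r\le t)\le t\,\mathbb P_{S\setminus\{r\}}(\hat r=r)$. Summing over $r\in S$ and averaging over $S$ gives at most $t\binom p{s-1}/\binom ps$, which is the second term.

**Normal means (Theorem 1).** This is the example of Donoho & Jin (2004). Put $v=\sqrt{1-\beta}$. Given $C<C^*(\beta)$, choose $R<1$ with

$$(1-v)^2/C^*(\beta)<R<(1-v)^2/C.$$

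Give each important variable one main effect of size $\sqrt{2R\log p}$, and no interactions.

Count the observed main effects above $x\sqrt{2\log p}$, where $x=\min\{2\sqrt R,1\}$. The null mean of this count is at most $p^{1-x^2}$. The signal raises the mean by $p^{v^2-(x-\sqrt R)^2+o(1)}$, which is polynomially larger than $p^{(1-x^2)/2}\ge1$. The variance of the count is at most its mean, so Chebyshev's inequality gives a test with advantage tending to one.

With $C$ times the data, the effect is $\mu=\sqrt{2CR\log p}$. Take $t=\exp(\mu^2/2+\mu\sqrt{2\log s})$. Then (3) is at most $s\Phi(-\sqrt{2\log s})+2p^{(\sqrt{CR}+v)^2-1}\to0$.

**Constant columns (Theorem 3).** Let $G=Q$ be uniform on $\{0,1\}^p$, and let the important variables equal $1$ under $F$. Take $n=\lceil x\log_2p\rceil$ with $2\beta-1<x<\beta/C$. The number of all-one columns in the first sample has variance at most $p^{1-x}=o(s^2)$. The signal raises its mean by $(1-o(1))s$, so detection succeeds. However, $\ell\le t:=2^{\lceil Cn\rceil}=o(p/s)$, so (3) tends to zero.

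**Rare outliers (Theorem 4).** Let $G=Q$, $n=m=1$, $L=\log p$ and $b=L^{3/2}/p$. Under $F$, give each important variable the law $(1-L/s)U[0,1]+(L/s)U[0,b]$. The number of entries below $b$ in the first sample has variance $O(L^{3/2})$. The signal raises its mean by $(1-o(1))L$, so detection succeeds.

With $N$ rows, $\ell$ exceeds $t:=1+(p/s)L^{-1/2}$ only if a column has two entries below $b$. Thus (3) is $O(N^2L^2/s+L^{-1/2})$. This tends to zero for $N=\lceil p^{(1-\beta)/2-\epsilon}\rceil$.

## 5 Conclusion

For sparse local alternatives with independent noise variables, interactions do not widen the worst-case gap between detecting a difference and naming an important variable. That gap is exactly $C^*(\beta)$, and a select-then-test procedure loses only a constant factor. In finite samples, rare events can make the gap polynomial. We have not determined the sharp constants in Theorems 2 and 3, and we do not claim that the selectors of Theorems 1 and 2 are efficient. Dependent noise variables are not covered.

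## A Appendix

### A.1 Cited inequalities

We use four published results. Below, $q'=q/(q-1)$.

**(I1)** (Nelson, 1973.) If $1<u\le q$ and $\rho^2\le(u-1)/(q-1)$, then $\|T_\rho f\|_q\le\|f\|_u$.

**(I2)** (Borell, 1982.) If $f\ge0$, $q<u<1$ and $\rho^2\le(1-u)/(1-q)$, then $\|T_\rho f\|_q\ge\|f\|_u$.

**(I3)** (Ehrhard, 1983.) For the standard Gaussian measure $\mathbb P_0$, convex sets $A,B$ and $t\in[0,1]$,
$$\Phi^{-1}\big(\mathbb P_0(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(\mathbb P_0(A))+(1-t)\,\Phi^{-1}(\mathbb P_0(B)).$$

**(I4)** (Wolff, 2007; see O'Donnell, 2014, Chapter 10.) Under Assumption 2, let $f=\sum_Tf_T$ be the Hoeffding decomposition under $Q_0^{\otimes N}$. If $q>2$ and $C\ge\sinh(\omega/q')/\sinh(\omega/q)$, then $\sum_TC^{-|T|}\|f_T\|_2^2\le\|f\|_{q'}^2$. For $\omega=0$ the ratio is read as $q-1$.

Throughout the proofs, $p$ is large and $0<\delta\le\zeta$.

### A.2 Proofs of the theorems

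**Lemma 1.** *Let $\phi$ be a symmetric test. For every value of $D_{<r}$, the function $D_r\mapsto\Delta_r\phi$ is bounded by $1$ in absolute value and has squared $L^2$ norm at most $1/k_r$.*

*Proof.* Boundedness is clear. For $l\ge r$, let $B_l$ be the block that $D_r$ becomes when variables $r$ and $l$ are swapped. In the sample model, it is column $l$. In the Gaussian model, it consists of the $Z_j$ with $l\in\operatorname{supp}(j)\subseteq[r-1]\cup\{l\}$.

These $k_r$ blocks are disjoint, and the swap fixes $D_{<r}$. Given $D_{<r}$, the variables $\mathbb E_0[\phi\mid D_{<r},B_l]-\mathbb E_0[\phi\mid D_{<r}]$ are therefore projections of $\phi$ onto orthogonal subspaces. By symmetry their norms are equal. Bessel's inequality gives the claim. $\square$

**Lemma 2.** *Let $f$ take values in $[0,1]$. Let $\chi_r\in[0,1]$ be functions of $D_{\le r}$, and put $V_r=\prod_{l\le r}(1-\chi_l)$. The alternative may be fixed or drawn from a prior. Suppose that, whenever $k_r\ge\sqrt p$,*

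$$\mathbb E\big[1_{r\in S}V_{r-1}(\Delta_rf)_+(1-\chi_r)\big]\le k_r^{-\delta}\,\mathbb E\big[1_{r\in S}(V_{r-1}\chi_r+k_r^{\beta-1})\big]. \tag{4}$$

*Put $\operatorname{rem}(S)=\sum_{r\in S}\big(k_r^{\beta-1-\delta}+1\{k_r<\sqrt p\}\big)$. Then*

$$1-\mathbb EV_p\ge\mathbb Ef-\mathbb E_0f-p^{-\delta/2}-\mathbb E\operatorname{rem}(S).$$

*If the variables are relabeled uniformly at random, then $\mathbb E\operatorname{rem}(S)\le3p^{-\delta}$.*

*Proof.* Let $M_r=\mathbb E_0[f\mid D_{\le r}]\in[0,1]$, and first fix the alternative. If $r\notin S$, the block $D_r$ is independent noise, so

$$\mathbb E[M_rV_r]\le\mathbb E[M_rV_{r-1}]=\mathbb E[M_{r-1}V_{r-1}].$$

If $r\in S$, we use the pointwise bound

$$M_rV_r\le M_{r-1}V_{r-1}+V_{r-1}(\Delta_rf)_+(1-\chi_r).$$

Sum over $r$, average over the prior, and use $f\le M_pV_p+1-V_p$. Terms with $k_r<\sqrt p$ are at most $1$. For the others apply (4), noting that $k_r^{-\delta}\le p^{-\delta/2}$ and $\sum_rV_{r-1}\chi_r=1-V_p\le1$. This proves the first claim.

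Under uniform relabeling, $\mathbb P(r\in S)\le p^{-\beta}$. Hence

$$\mathbb E\operatorname{rem}(S)\le p^{-\beta}\Big(\frac{p^{\beta-\delta}}{\beta-\delta}+\sqrt p\Big)\le3p^{-\delta}.\qquad\square$$

If each $r$ is selected independently with probability $\chi_r$, then $\mathbb P(\hat S\ne\emptyset)=1-\mathbb EV_p$. Suppose also that $\chi_r=0$ for $k_r<\sqrt p$, and that $\mathbb E_0[\chi_r\mid D_{<r}]\le2k_r^{-1-\delta}$ everywhere. Then, for every alternative,

$$\mathbb P(\hat S\not\subseteq S)\le2\sum_{k\ge\sqrt p}k^{-1-\delta}=O(p^{-\delta/2}). \tag{5}$$

**Lemma 3.** *Let $P$ be a finite mixture of laws $N(\mu,I)$. Let $A(x)$ be the power against $P$ of the most powerful test of $N(0,I)$ at level $\Phi(-x)$. Then $x+\Phi^{-1}(A(x))$ is nondecreasing in $x$.*

*Proof.* The case $P=N(0,I)$ is trivial. Otherwise the log likelihood ratio $L$ is convex, analytic and unbounded above, so its level sets are null. The function $H(t)=\Phi^{-1}(\mathbb P_0(L\le t))$ is then an increasing bijection from $(\inf L,\infty)$ onto $\mathbb R$. It is concave by (I3). Thus $h=H^{-1}$ is convex, and

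$$A(x)=\int_x^\infty e^{h(y)}\Phi'(y)\,dy,\qquad A(-\infty)=1.$$

Take a supporting line of $h$ at $x$, with slope $b$. It gives $e^{h(y)}\Phi'(y)\ge w\Phi'(y-b)$ for some $w>0$ and all $y$, with equality at $y=x$. Integrating on both sides of $x$ yields

$$A(x)\ge w\Phi(b-x),\qquad 1-A(x)\ge w\Phi(x-b).$$

So $w\le1$, and $A(x)=w\Phi(b-x)+(1-w)a'$ for some $a'\in[0,1]$. The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. Therefore

$$\mathcal I(A(x))\ge w\Phi'(b-x)=-A'(x).$$

This says that the derivative of $\Phi^{-1}(A(x))$ is at least $-1$. $\square$

**Lemma 4.** *Let $C>C^*(\beta)$. There are $\delta>0$ and $k_0$, depending only on $\beta$ and $C$, with the following property. Let $k\ge k_0$, let $|g|\le1$ with $\|g\|_2^2\le1/k$, and put $\Gamma=(T_{1/\sqrt C}\,g)_+$. For every $P$ as in Lemma 3, there is a test $\chi$ with*

$$\mathbb E_0\chi\le2k^{-1-\delta},\qquad \mathbb E_P[\Gamma(1-\chi)]\le k^{-\delta}\big(\mathbb E_P\chi+k^{\beta-1}\big).$$

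*Proof.* **Constants.** Put $\gamma=1/2-1/(1+C)>0$. For $0<v\le\sqrt{1-\beta}$, let $u=\max\{2,1/v\}$ and $J(v)=1/u-v^2>0$. Checking the cases $v\le1/2$ and $v\ge1/2$ separately gives

$$\frac{(1-v)^2}{u-1}=C^*(1-v^2)\,J(v)\le C^*(\beta)\,J(v). \tag{6}$$

The inequality holds because $(1-v)^2/(1/2-v^2)$ increases from $1$ on $[1/2,1/\sqrt2)$. By compactness, we can choose $0<\delta\le\min\{\zeta,\gamma/4\}$ such that

$$5\delta\le J(v)\{1-C^*(\beta)/C\}\qquad\text{whenever }\sqrt\gamma/2\le v\le\sqrt{1-\beta}.$$

**The test.** For every $u\ge2$, (I1) and $|g|\le1$ give

$$\|\Gamma\|_{1+C(u-1)}\le\|g\|_u\le k^{-1/u}. \tag{7}$$

Taking $u=2$ and using Markov's inequality,

$$\mathbb P_0(\Gamma>k^{-\gamma/2})\le k^{-(1+C)(1-\gamma)/2}\le k^{-1-\gamma}.$$

Let $\chi^{\rm NP}$ be the Neyman–Pearson test against $P$ at level $k^{-1-\delta}=\Phi(-z)$, and let $a$ be its power. Set

$$\chi=\max\big\{\chi^{\rm NP},\,1\{\Gamma>k^{-\gamma/2}\}\big\}.$$

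This test has the required level. Define $v\in[0,\sqrt{1-\beta}]$ by $k^{-v^2}=\max\{a,k^{\beta-1}\}$. It remains to show that

$$\mathbb E_P\min\{\Gamma,k^{-\gamma/2}\}\le k^{-v^2-\delta}. \tag{8}$$

This is immediate if $v^2\le\gamma/4$, so assume $v>\sqrt\gamma/2$.

**Comparison with one normal mean.** Put $b=z+\Phi^{-1}(a)\ge0$. Gaussian tail bounds give $b\le(1+\delta-v)\sqrt{2\log k}$ for large $k$, uniformly over this range of $v$.

An event of null probability at most $\Phi(-z)$ has $P$-probability at most $a$. Lemma 3 handles larger events. So every event $E$ satisfies

$$P(E)\le a+\Phi\big(b+\Phi^{-1}(\mathbb P_0(E))\big).$$

Let $\xi\sim N(0,1)$. Let $\Gamma^*$ be the nondecreasing function for which $\Gamma^*(\xi)$ has the null law of $\Gamma$. For $E=\{\Gamma>t\}$, the last term above is the $N(b,1)$-probability of $\{\Gamma^*>t\}$. Integrating over $t\in(0,k^{-\gamma/2})$ gives

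$$\mathbb E_P\min\{\Gamma,k^{-\gamma/2}\}\le ak^{-\gamma/2}+\mathbb E\big[\Gamma^*(\xi)e^{b\xi-b^2/2}\big].$$

By Hölder's inequality and (7), the last expectation is at most $k^{-1/u}\exp\{b^2/(2C(u-1))\}$. Take $u=\max\{2,1/v\}$. By (6), the logarithm of this bound to base $k$ is at most

$$-\frac1u+\frac{(1-v)^2}{C(u-1)}+3\delta\le-v^2-J(v)\Big(1-\frac{C^*(\beta)}C\Big)+3\delta\le-v^2-2\delta .$$

Also $ak^{-\gamma/2}\le k^{-v^2-2\delta}$. This proves (8) for large $k$. $\square$

*Proof of Theorem 1.* Failure was shown in Section 4. Let $C>C^*(\beta)$, and take $\delta$ from Lemma 4.

First fix a finitely supported prior on $\theta$, and relabel the variables uniformly at random. The resulting prior is again finitely supported. Fix $r$ with $k_r\ge\sqrt p$ and a value of $D_{<r}$.

The operator $T_\rho$ acts separately on each block. Hence $\Delta_r\tilde\phi=T_{1/\sqrt C}\,g$ as a function of $D_r$, where $g$ is an average of $\Delta_r\phi$ over perturbed values of $D_{<r}$. Lemma 1 gives $|g|\le1$ and $\|g\|_2^2\le1/k_r$.

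The law $P$ of $D_r$ given $D_{<r}$ and $r\in S$ is a finite Gaussian location mixture. Let $\chi_r$ be the test of Lemma 4 for this $g$ and $P$. It is jointly measurable, since the mixture weights depend continuously on $D_{<r}$. Put $\chi_r=0$ if $k_r<\sqrt p$, or if $r\in S$ has prior probability zero.

Multiplying the conclusion of Lemma 4 by $1_{r\in S}V_{r-1}$ and taking expectations gives (4) for $f=\tilde\phi$. Now apply Lemma 2 and (5). The resulting selector satisfies the first inequality of (1) for every $\theta$, and the second on average over the prior. Here $\varepsilon=O(p^{-\delta/2})$ does not depend on the prior.

It remains to remove the prior. View a selector as a measurable map from the data to probability vectors indexed by subsets of $[p]$. Each selection probability is then affine and weak-* continuous, because the law of $Z$ has a density in $L^1(\mathbb P_0)$. So the selectors satisfying the first inequality of (1) for all $\theta$ form a convex, weak-* compact set.

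By the minimax theorem, for each finite set of alternatives, some member of this set satisfies the second inequality at all of them. The finite intersection property gives one member that does so at every alternative. $\square$

*Proof of Theorem 2.* With $q=1+C$, the hypothesis says that $\kappa=q\zeta-\beta>0$. Take $\delta=\min\{\kappa/(q+3),\zeta/8\}$.

**Total weight under noise.** The $E_B$ are orthogonal projections with $E_AE_B=E_{A\cap B}$. Hence the components $\phi_A$ are orthogonal, and $E_B\phi=\sum_{A\subseteq B}\phi_A$. Symmetry gives $\|\phi_A\|_2^2\le1/\binom pk$ for $|A|=k$. Since $T_\rho$ commutes with each $E_B$, (I1) gives $\|\tilde\phi_A\|_q\le\binom pk^{-1/2}$.

Using $\binom sk\le p^{-\beta k}\binom pk$, $\binom sk\le p^{(1-\beta)k}/k!$ and $q\ge2$, we get

$$\sum_{|A|=k}\mathbb E_0e_A\le\left\{\binom sk\Big/\binom pk\right\}^{q/2-1}\binom sk^{q/2}\eta^{-qk}\le\frac{p^{-\kappa k}\eta^{-qk}}{k!}\le\frac{\eta^{3k}}{k!}.$$

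Therefore

$$\sum_B\mathbb E_0W_B=\sum_A\Big(1+\frac{|A|}\eta\Big)^{|A|}\mathbb E_0e_A\le\sum_{k\ge1}(2e\eta^2)^k\le\eta . \tag{9}$$

In particular, the constant $W_\emptyset$ is at most $\eta$.

**No false selection.** In the terms of (2) belonging to a given $A$, write $B=B'\cup N$ with $B'\subseteq A\cap S$ and $N\subseteq A\setminus S$. All coordinates outside $Z_S$ are noise, so $\mathbb E[E_Be_A\mid Z_S]=E_{B'}e_A$. Moreover,

$$\sum_{\emptyset\ne N\subseteq A\setminus S}(\eta/|A|)^{|N|}\le e^\eta-1\le2\eta.$$

It follows that

$$\mathbb E\Big[\sum_{B\not\subseteq S}W_B\ \Big|\ Z_S\Big]\le2\eta\sum_{B'\subseteq S}W_{B'}.$$

The sum on the right is a function of $Z_S$ and is at most the selector's denominator. Hence $\mathbb P(\hat S\not\subseteq S)\le2\eta$.

**Nonempty selection.** On the event $\sum_{A\subseteq S}e_A\le1$, Hölder's inequality gives $\sum_{A\subseteq S,|A|=k}|\tilde\phi_A|\le\eta^k$ for each $k\ge1$. On that event, $E_S\tilde\phi\le\mathbb E_0\phi+2\eta$. Also $E_S\tilde\phi\le1$ everywhere, and its mean is the power of $\phi$. Thus

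$$\mathbb P\Big(\sum_{A\subseteq S}e_A>1\Big)\ge\mathrm{Adv}(\phi)-2\eta .$$

Since $W_A\ge e_A$, the total weight exceeds one on this last event. The selector then returns $\emptyset$ with probability at most $W_\emptyset\le\eta$. This proves (i).

**Strength of the selected set.** For $B$ with $1\le|B|=j\le s$, put $\chi_B=\min\{1,W_B\}$ and $\tau=1/\binom pj$. Then $\chi_B$ depends only on $Z_B$. By (9) and symmetry, $\mathbb E_0\chi_B\le\tau$.

We have $\mathbb P(\hat S=B)\le\mathbb E\chi_B$. So the sets $B\subseteq S$ with $\mathbb E\chi_B<\eta^j/\binom sj$ are selected with total probability at most $2\eta$. Since $p^{j/2}\le\binom pj\le p^j$, we have $\eta^j\ge\tau^{2\delta}$ and $\binom sj\le\tau^{\beta-1}$. Every other nonempty $B\subseteq S$ therefore satisfies

$$\mathbb E\chi_B\ge\tau^{1-\beta+2\delta}\ge\tau^{1/2-3\zeta/4}. \tag{10}$$

The Cauchy–Schwarz inequality gives $\mathbb E\chi_B\le\tau^{1/2}\exp(C\|\theta_B\|_2^2/2)$. Together with (10) and $\tau\le p^{-j/2}$, this proves (ii).

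**Held-out test.** Given $\hat S=B\ne\emptyset$, reject when

$$\Psi:=(T_{1/\sqrt2}\,\chi_B)(Z'_B)>\tau^{1-\zeta/4}.$$

If $\theta_B=0$, Markov's inequality bounds the rejection probability by $\tau^{\zeta/4}\le p^{-\zeta/4}$.

Now let $B$ satisfy (10), and put $f=\chi_B(\sqrt C\,\theta_B+\cdot)$. Then $\Psi$ has the law of $T_{1/\sqrt2}f$ under $\mathbb P_0$. Apply (I2) with exponents $-\zeta$ and $(1-\zeta)/2$. Since $0\le f\le1$,

$$\|T_{1/\sqrt2}f\|_{-\zeta}\ge\|f\|_{(1-\zeta)/2}\ge(\mathbb E\chi_B)^{2/(1-\zeta)}\ge\tau^{1-\zeta/2}.$$

Markov's inequality for $\Psi^{-\zeta}$ gives $\mathbb P(\Psi\le\tau^{1-\zeta/4})\le\tau^{\zeta^2/4}\le p^{-\zeta^2/4}$. Combined with (i), this proves (iii). $\square$

*Proof of Theorem 3.* Failure was shown in Section 4. Let $C>C_\lambda(\beta)$. By continuity, (I4) applies for some $q>2\beta/(2\beta-1)$. Choose $\delta>0$ with $(\beta+\delta)/q\le\zeta-\delta$.

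Fix $D_{<r}$, and write $k=k_r$ and $x=D_r$. Let $I$ be the random set of rows in the subsample. Then $\Delta_r\tilde\phi=\mathbb E_Ig_I(x_I)$, where $\|g_I\|_2\le k^{-1/2}$ by Lemma 1. Every set of rows $T$ satisfies $\mathbb P(T\subseteq I)\le C^{-|T|}$. So for any $f(x)$, the Cauchy–Schwarz inequality and (I4) give

$$\langle\Delta_r\tilde\phi,f\rangle\le k^{-1/2}\big(\mathbb E_I\|\mathbb E_0[f\mid x_I]\|_2^2\big)^{1/2}\le k^{-1/2}\Big(\sum_TC^{-|T|}\|f_T\|_2^2\Big)^{1/2}\le k^{-1/2}\|f\|_{q'}.$$

By duality, $\|\Delta_r\tilde\phi\|_q\le k^{-1/2}$. Thus Algorithm 1 has $\mathbb E_0[\chi_r\mid D_{<r}]\le k^{-1-\delta}$, and (5) holds.

If $\chi_r<1$, then $(\Delta_r\tilde\phi)_+=k^{-1/2+(1+\delta)/q}\chi_r^{1/q}$. The inequality $y^{1/q}\le1+y$, with $y=k^{1-\beta}\chi_r$, gives $\chi_r^{1/q}\le k^{(1-\beta)/q'}(\chi_r+k^{\beta-1})$. Hence, for all values of $\chi_r$,

$$(\Delta_r\tilde\phi)_+(1-\chi_r)\le k^{-\zeta+(\beta+\delta)/q}(\chi_r+k^{\beta-1})\le k^{-\delta}(\chi_r+k^{\beta-1}).$$

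This gives (4), and Lemma 2 yields (1).

For the implementation, estimate each $\mathbb E_0[\tilde\phi\mid D_{\le r}]$ from $p^7$ evaluations of $\phi$. Each evaluation uses a random subsample whose later columns are redrawn from $Q_0$. By Hoeffding's inequality, all errors are at most $p^{-3}$, except with probability $2(p+1)e^{-2p}$. Each $\chi_r$ is $q\sqrt p$-Lipschitz in $\Delta_r\tilde\phi$. So the law of $\hat S$ changes by $O(p^{-3/2})$ in total variation. $\square$

*Proof of Theorem 4.* Failure was shown in Section 4. We may assume $\epsilon\le\zeta/2$, and we put $\delta=\epsilon/4$. Relabel the variables once at random, and split the data into independent batches of sizes $(n,m)$.

**The selector.** For $k=k_r\ge\sqrt p$, put $h_k=k^{-(1-\beta)/2}$ and $K_k=\lceil k^{\epsilon}/h_k\rceil$. In each batch, write

$$(\Delta_r\phi)_+=L_r+H_r,\qquad L_r=(\Delta_r\phi)_+1\{\Delta_r\phi\le h_k\}.$$

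*Mark* $r$ in that batch with probability $\min\{1,k^\delta H_r\}$, using independent coins. Select $r$ if either of the following occurs in the first $K_k$ batches:

- (a) the average of $L_r$ is at least $\tfrac12k^{\beta-1-\delta}$;
- (b) $r$ is marked at least twice.

**No false selection.** If $r\notin S$, Lemma 1 gives $\mathbb EL_r\le k^{-1/2}\le\tfrac14k^{\beta-1-\delta}$ and $\mathbb EH_r\le1/(kh_k)$. Since $0\le L_r\le h_k$, the multiplicative Chernoff bound shows that (a) has probability $\exp\{-\Omega(k^{\epsilon-\delta})\}$. Event (b) has probability at most

$$K_k^2k^{2\delta}/(kh_k)^2\le4k^{-2\beta+2\epsilon+2\delta}\le4k^{-1-\delta}.$$

Summing over $r$ gives $\mathbb P(\hat S\not\subseteq S)=O(p^{-\delta/2})$.

**Nonempty selection.** We may assume $\mathrm{Adv}(\phi)\ge3p^{-\delta/2}$. Condition on a relabeling with $\operatorname{rem}(S)\le p^{-\delta/2}$. By Lemma 2 and Markov's inequality, such relabelings have probability at least $1-3p^{-\delta/2}$. All important variables then have $k_r\ge\sqrt p$. For each $l$, at most $(2l)^{1-\beta+\delta}$ of them have $k_r<2l$.

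If some $r\in S$ has $\mathbb EL_r\ge k_r^{\beta-1-\delta}$, the Chernoff bound shows that (a) selects it, except with probability $\exp\{-\Omega(k_r^{\epsilon-\delta})\}$.

Otherwise, apply Lemma 2 to one batch with $f=\phi$. Take $\chi_r$ to be the marking probability for $r\in S$, and zero elsewhere. Condition (4) holds because $(\Delta_r\phi)_+(1-\chi_r)\le L_r+k_r^{-\delta}\chi_r$ for $r\in S$. So a batch marks some important variable with probability at least $p^{-\delta/2}$.

There are at most $\log_2p$ dyadic ranges $[l,2l)$ covering $[\sqrt p,p]$. For one of them, a batch marks an important variable with $k_r\in[l,2l)$ with probability at least $l^{-2\delta}$. By the Chernoff bound, at least $J=\lfloor\tfrac12l^{(1-\beta)/2+\epsilon-2\delta}\rfloor$ of the first $K_l$ batches do so, except with probability $e^{-\Omega(J)}$.

Given which batches these are, the first such variable in each is an independent draw from a common law on at most $U=(2l)^{1-\beta+\delta}$ points. Among laws on a given finite set, the uniform law maximizes the chance that all draws are distinct. That chance is therefore at most

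$$\exp\{-J(J-1)/(2U)\}=\exp\{-\Omega(l^{3\delta})\}.$$

A repeated variable is selected by (b). This proves (1). $\square$
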